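# A Short Proof of the Convergence Rates for Penalized Partial Likelihood in the Cox Model

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

O'Sullivan's (1986) theorem on penalized partial likelihood estimation in the Cox model with time dependent covariates is given a short proof. The observations are iid counting processes, and the covariate density among subjects at risk is bounded away from zero and infinity on a smooth bounded domain in $\mathbb R^d$. The penalty has Sobolev order $m>d/2$, and the regression function has $s>d/2$ square integrable derivatives. The proof consists of one convexity lemma, used twice, and variance calculations for sample means. The bound on the random error is obtained in all the original norms, for deterministic smoothing parameters with $\mu\to0$ and $n\mu^{d/m}\to\infty$. The bias bound and the resulting optimal rate hold whenever $s\le m$. For $s>m$ they can fail under the original hypotheses, and they are proved under a condition which is shown to be necessary.

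*AMS subject classifications.* Primary 62G05; Secondary 62G20, 62N02.

*Key words and phrases.* Convexity, Counting Process, Penalized Partial Likelihood, Rates of Convergence, Source Condition.

## 1. Introduction

In the nonparametric form of the model of Cox[4], a subject at risk with covariate path $X(\cdot)$ fails with intensity

$$\lambda_0(t)\exp\{\theta_0(X(t))\}.\tag{1.1}$$

O'Sullivan[12] estimates $\theta_0$ by minimizing the negative log partial likelihood plus a roughness penalty $\mu J(\theta)$. Theorem 2.3 of that report bounds the bias and the random error of the estimator in a scale of norms. Its proof uses the linearization method of Cox and O'Sullivan[3]. This requires eigenvalue asymptotics, bounds on third derivatives, convergence of the sample Hessian and two fixed point theorems. The journal version[13] relies on the same techniques, and also addresses uniformity in $\mu$, which is not considered here.

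Later treatments include Du, Ma and Liang[5], and Liu, Mao and Zhao[9], who use empirical process theory. The closest is Underwood et al.[18], where nonasymptotic bounds are obtained for general kernels under a sample size condition corresponding to the one used below. Those bounds concern fixed covariates, a regression function with finite penalty, and the $L_2$ and penalty norms. The theorem in [12] allows time dependent covariates, rougher regression functions and stronger norms. No proof of it in this generality, other than by linearization, is known to the author.

The present proof rests on two observations. First, if the empirical risk sets are replaced by their expectations while the observed failure times are kept, the curvature of the partial likelihood is evident. It is a sum of variances under densities bounded above and below. Second, the error which this replacement makes in the score can be bounded over a whole ball at once, by expanding the exponential function in its power series. Convexity then locates the estimator, and the score equation supplies the stronger norms. No sample Hessian, third derivative, linearized estimator, eigenvalue estimate or entropy bound is needed.

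Several ingredients are borrowed. Localizing a convex criterion in a ball on which the sup-norm is controlled is a standard device; see Huang and Su[7], Marteau-Ferey et al.[10] and Kalogridis[8]. The last of these also centers the ball at a regularized approximation to the target. Uniform concentration of gradients is used by Foster, Sekhari and Sridharan[6] and by Stankewitz, Mücke and Rosasco[16], who derive it from Rademacher complexities. Expanding an analytic function of a linear form in tensor powers is a familiar idea in kernel methods, as in Shalev-Shwartz, Shamir and Sridharan[15]. The contribution here is the combination of these ideas with the replacement just described.

One part of the theorem in [12] has to be corrected. When $\theta_0$ is smoother than the penalty requires, Sobolev smoothness alone does not give the stated bias rate. The corresponding effects for linear estimators are well known; see Rice and Rosenblatt[14] on boundary bias and Neubauer[11] on saturation and converse results. The exact condition for the stated rate is found here, so the original conclusions are proved for every model in which they are true.

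The main result is stated in §2, and the norms are discussed in §3. The rates are proved in §4. The necessity of the condition on the bias, together with a counterexample to the uncorrected statement, is in §5.

## 2. Definitions and the Main Result

### 2.1. The Model and the Parameter Space

Let $\mathcal X\subset\mathbb R^d$ be a bounded connected open set with $C^\infty$ boundary, and let $H^r=W_2^r(\mathcal X)$. The inner product and norm of $L_2(\mathcal X)$ are written $(\cdot,\cdot)$ and $\|\cdot\|_0$.

**Assumption A. (Observations)**

*(i) The triples $(N_i,Y_i,X_i)$, $1\le i\le n$, are iid copies of a process $(N,Y,X)$ on $[0,1]$. Relative to a common filtration, $Y_i\in\{0,1\}$ and $X_i\in\mathcal X$ are predictable, and $N_i$ is a counting process with intensity $Y_i(t)e^{\theta_0(X_i(t))}\lambda_0(t)$.*

*(ii) The measure $Q_t$ defined by $Q_tf=\mathrm E[Y(t)f(X(t))]$ has a Lebesgue density on $\mathcal X$ lying between two positive constants which do not depend on $t$.*

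*(iii) $0<\int_0^1\lambda_0(t)\,dt<\infty$.*

**Assumption B. (Penalty and Regression Function)**

*(i) $\Theta$ consists of the functions in $H^m$ with integral zero, where $m>d/2$.*

*(ii) $J(\theta)=J(\theta,\theta)$, where $J(\cdot,\cdot)$ is a symmetric nonnegative bilinear form on $\Theta$, and $\|\theta\|_0^2+J(\theta)$ is equivalent to $\|\theta\|_{H^m}^2$.*

*(iii) $\theta_0\in H^s$ for some $s>d/2$, and $\int\theta_0=0$. Put $p=s/m$.*

These follow from the assumptions of [12], where $m,s>3d/2$. The centering of $\theta_0$ and the positivity in A(iii) are implicit there, being needed for identifiability.

Throughout, $0<\mu\le1$. The constants $c,C$, and those implied by $\lesssim$ and $\approx$, do not depend on $n$, $\mu$ or $t$.

### 2.2. The Criterion and its Score

Write

$$Q_{nt}f=\frac1n\sum_iY_i(t)f(X_i(t)),\qquad \bar N=\frac1n\sum_iN_i,\qquad dG(t)=Q_t(e^{\theta_0})\lambda_0(t)\,dt.$$

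The only fact needed from counting process theory (see Andersen and Gill[2]) is the defining property of the intensity. For predictable $\Phi\ge0$,

$$\mathrm E\int\Phi\,dN_i=\mathrm E\int\Phi\,Y_ie^{\theta_0(X_i)}\lambda_0\,dt.\tag{2.1}$$

It shows that $\mathrm EN(t)=G(t)$, where $0<G(1)<\infty$, and that almost surely $Y_i=1$ at the jumps of $N_i$. Applied to $N(1)^2=\int(2N(t-)+1)\,dN(t)$, it also gives $\mathrm EN(1)^2<\infty$.

The estimator $\hat\theta_{n\mu}$ and its population version $\theta_\mu$ minimize, over $\Theta$, the continuous convex functionals

$$l_{n\mu}(\theta)=\int\log Q_{nt}(e^\theta)\,d\bar N-\frac1n\sum_i\int\theta(X_i)\,dN_i+\mu J(\theta),$$

$$l_\mu(\theta)=\int\log Q_t(e^\theta)\,dG-\int Q_t(\theta e^{\theta_0})\lambda_0\,dt+\mu J(\theta).$$

Define the tilted means

$$\pi_t(\theta)h=\frac{Q_t(e^\theta h)}{Q_t(e^\theta)},\qquad \pi_{nt}(\theta)h=\frac{Q_{nt}(e^\theta h)}{Q_{nt}(e^\theta)}.$$

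The derivatives in the direction $h\in\Theta$ are then

$$l_{n\mu}'(\theta)h=\int\pi_{nt}(\theta)h\,d\bar N-\frac1n\sum_i\int h(X_i)\,dN_i+2\mu J(\theta,h),\tag{2.2}$$

$$l_\mu'(\theta)h=\int[\pi_t(\theta)-\pi_t(\theta_0)]h\,dG+2\mu J(\theta,h).\tag{2.3}$$

**Lemma 2.1.** *Let $\|\theta\|_\infty\le R$, $\|\theta+u\|_\infty\le R$ and $\int u=0$. With positive constants depending on $R$,*

*(a) $[\pi_t(\theta+u)-\pi_t(\theta)]u\ge c\|u\|_0^2$;*

*(b) $|[\pi_t(\theta+u)-\pi_t(\theta)]h|\le C\|u\|_0\|h\|_0$ and $|\pi_t(\theta)h|\le C\|h\|_0$.*

**Proof:** For $0\le\tau\le1$ the probability measure $\pi_t(\theta+\tau u)$ has a density between two positive constants. The derivative of $\pi_t(\theta+\tau u)h$ in $\tau$ is the covariance of $u$ and $h$ under this measure. The covariance is at most $C\|u\|_0\|h\|_0$ in absolute value. For $h=u$ it is at least $c\min_{z\in\mathbb R}\|u-z\|_0^2=c\|u\|_0^2$. Integrate over $\tau$. The last inequality follows from the bound on the density. *Q.E.D.*

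### 2.3. The Main Result

Extend $J$ to $H^m$ by letting it ignore additive constants. The equivalence in B(ii) then holds on $H^m$, which is densely and compactly embedded in $L_2$. By the spectral theorem there are an orthonormal basis $\{\phi_\nu\}_{\nu\ge0}\subset H^m$ of $L_2$ and numbers $\gamma_\nu\ge0$ such that

$$J(f,h)=\sum_\nu\gamma_\nu f_\nu h_\nu,\qquad f_\nu=(f,\phi_\nu).$$

Here $\phi_0$ is constant, $\gamma_0=0$, and $\phi_\nu\in\Theta$ for $\nu\ge1$. For $0\le b\le2$ put

$$\|f\|_b^2=\sum_\nu(1+\gamma_\nu)^bf_\nu^2.$$

These norms are equivalent to those of [12], and for $b\le1$ to the norm of $H^{bm}$ (see §3).

The bias will be compared with that of linear smoothing. Let

$$g_\mu=\sum_\nu\frac{\theta_{0\nu}}{1+\mu\gamma_\nu}\phi_\nu,\qquad \beta(\mu)^2=\|\theta_0-g_\mu\|_0^2=\sum_\nu\Big(\frac{\mu\gamma_\nu}{1+\mu\gamma_\nu}\Big)^2\theta_{0\nu}^2.$$

**Condition S.** $\beta(\mu)^2\lesssim\mu^p$ as $\mu\to0$.

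For $x\ge0$ and $0\le q\le2$ one has $(x/(1+x))^2\le x^q$, so

$$\beta(\mu)^2\le\mu^q\|\theta_0\|_q^2.\tag{2.4}$$

Thus Condition S holds automatically if $p\le1$. For $1<p\le2$ it holds if $\|\theta_0\|_p<\infty$.

**Theorem 2.2. (Rates of Convergence)**

*Let Assumptions A and B hold, and let $\mu=\mu_n$ be deterministic with*

$$\mu_n\to0,\qquad n^{-1}\mu_n^{-d/m}\to0.\tag{2.5}$$

*Then $\theta_\mu$ exists and is unique for small $\mu$, and $\hat\theta_{n\mu}$ exists and is unique with probability tending to one. Moreover:*

*(i) Under Condition S, for $0\le b<\min(p,2)$,*

$$\|\theta_\mu-\theta_0\|_b^2\lesssim\mu^{p-b}.$$

*(ii) Whether or not Condition S holds, for $0\le b<2-d/2m$,*

$$\|\hat\theta_{n\mu}-\theta_\mu\|_b^2=O_p\big(n^{-1}\mu^{-(b+d/2m)}\big).$$

*(iii) Under Condition S, if $\mu_n\approx n^{-2m/(2mp+d)}$ and $0\le b<\min(p,2-d/2m)$,*

$$\|\hat\theta_{n\mu}-\theta_0\|_b^2=O_p\big(n^{-2m(p-b)/(2mp+d)}\big).$$

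*(iv) If Condition S fails, then at $b=0$ the bound in (i) fails as $\mu\to0$, and so does the bound in (iii).*

**Proof:** Existence, uniqueness, (i) and (ii) are Theorems 4.2 and 4.4. The sequence in (iii) satisfies (2.5) because $mp>d/2$, and it makes the bounds in (i) and (ii) of the same order. Part (iv) is Theorem 5.1. *Q.E.D.*

**Remarks.**

(i) Theorem 2.3 of [12] assumes $n^{-1}\mu_n^{-(3d/m+\epsilon)}\to0$ and $b<\min(2-d/2m,(p-d/2m)/2)$. Both restrictions are stronger than those above. Its bias exponent is printed as $-[p-b]$, a sign error, as Theorem 4.1 and the final rate of that report show. Its relation "$\approx O_p$" denotes the upper bound proved there.

(ii) In [12] the optimal choice of $\mu_n$ is admissible only when $s>5d/2$, and it is suggested that $s>3d/2$ should be enough. Here it is admissible for every $s>d/2$.

(iii) If $p>1$, Assumption B also holds with $s=m$. So parts (i) and (iii) of the theorem are always available with $p$ replaced by $\min(p,1)$.

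## 3. The Penalty Scale

Besides the compact embedding used above, two standard facts about bounded smooth domains are needed (Triebel[17], Chapter 4):

- The complex interpolation space $[L_2,H^m]_b$ is $H^{bm}$ for $0<b<1$.
- There is a linear extension operator which is bounded from $H^r(\mathcal X)$ to $H^r(\mathbb R^d)$ for every $0\le r\le m$.

Interpolation between weighted $\ell_2$ spaces takes geometric means of the weights. The first fact therefore gives $\|f\|_b\approx\|f\|_{H^{bm}}$ for $0\le b\le1$.

The spectral norms of [12] are built on $\Theta$ in the same way as $\|\cdot\|_b$, but with the $L_2$ inner product replaced by

$$V(f,h)=\int\mathrm{Cov}_{\pi_t(\theta_*)}(f,h)\,dG(t)$$

for a bounded $\theta_*$. By the proof of Lemma 2.1, $V(f,f)\approx\|f\|_0^2$, so the two scales are equivalent at $b=0$. At $b=2$ the squared norm built on $V$ is equivalent to

$$V(f,f)+\sup_{h\in\Theta,\,h\ne0}J(f,h)^2/V(h,h),$$

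and the same formula with the $L_2$ inner product describes $\|f\|_2^2$. So the scales are equivalent at $b=2$, and by interpolation for all $0\le b\le2$.

The proofs use the rescaled norms

$$|f|_b^2=\sum_\nu(1+\mu\gamma_\nu)^bf_\nu^2.$$

They increase with $b$ and satisfy

$$|f|_0=\|f\|_0,\qquad |f|_1^2=\|f\|_0^2+\mu J(f),\qquad \|f\|_b\le\mu^{-b/2}|f|_b.\tag{3.1}$$

The next lemma is a form of Sobolev's inequality; compare Agmon[1].

**Lemma 3.1.** *Fix $a\in(d/2m,1]$ and let $\psi_\nu=(1+\mu\gamma_\nu)^{-a/2}\phi_\nu$. There is a constant $C_a$ such that, with $\kappa=C_a\mu^{-d/4m}$,*

$$\|f\|_\infty\le\kappa|f|_a\quad(f\in H^{am}),\qquad \sum_\nu\psi_\nu(x)^2\le\kappa^2\quad(x\in\mathcal X).\tag{3.2}$$

**Proof:** Let $\tilde f$ be the Fourier transform of the extension of $f$, and let $w(\omega)=1+\mu^a|\omega|^{2am}$. Since $2am>d$, Fourier inversion and the Cauchy–Schwarz inequality give

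$$\|f\|_\infty^2\lesssim\int w^{-1}\cdot\int w|\tilde f|^2\lesssim\mu^{-d/2m}\big(\|f\|_0^2+\mu^a\|f\|_a^2\big)\lesssim\mu^{-d/2m}|f|_a^2.$$

For the second inequality apply the first to $f=\sum_{\nu\le K}\psi_\nu(x)\psi_\nu$, for which $f(x)=|f|_a^2$, and let $K\to\infty$. *Q.E.D.*

In particular, the expansion of $f\in H^{am}$ in the $\psi_\nu$ converges uniformly, and its coefficient vector has Euclidean length $|f|_a$.

## 4. Rates of Convergence

Fix $a$ and $\kappa$ as in Lemma 3.1, and let

$$U=\{u\in\Theta:|u|_1\le1/\kappa\}.$$

Every $u\in U$ has $|u|_a\le1/\kappa$ and $\|u\|_\infty\le1$.

### 4.1. Localization

**Lemma 4.1.** *Let $F$ be continuous, convex and Gateaux differentiable on $\Theta$. Let $g\in\Theta$ satisfy $\|g\|_\infty\le R$, let $\rho$ be a measure on $[0,1]$ with total mass in $[1/R,R]$, and let $0\le\alpha\le1$. Suppose that for all $u\in U$ and $h\in\Theta$,*

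$$F'(g+u)h=\int[\pi_t(g+u)-\pi_t(g)]h\,d\rho+2\mu J(u,h)+r(u,h),\qquad |r(u,h)|\le\delta|h|_\alpha.\tag{4.1}$$

*There are $c,C>0$, depending only on $R$ and the model, with the following property. If $\kappa\delta<c$, then $F$ attains its minimum on $\Theta$, and every minimizer has the form $g+u$ with $u\in U$ and $|u|_{2-\alpha}\le C\delta$.*

**Proof:** A continuous convex functional attains its minimum on a closed ball of a Hilbert space. If $g+u$ is any minimizer of $F$ on $g+U$, then $F'(g+u)u\le0$. Taking $h=u$ in (4.1) and using Lemma 2.1(a) gives $c|u|_1^2\le\delta|u|_1$. Hence

$$|u|_1\le\delta/c<1/\kappa.$$

So $g+u$ is interior to $g+U$, and by convexity it is a global minimizer. The set of global minimizers is convex, meets the interior of $g+U$, and misses its boundary. It therefore lies inside $g+U$.

At a global minimizer the left side of (4.1) vanishes. By Lemma 2.1(b) and the bound $\|u\|_0\le\delta/c$,

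$$\sum_\nu(1+\mu\gamma_\nu)u_\nu h_\nu=(u,h)+\mu J(u,h)\le C\delta|h|_\alpha\qquad(h\in\Theta).$$

Take $h=\sum_{1\le\nu\le K}(1+\mu\gamma_\nu)^{1-\alpha}u_\nu\phi_\nu$. Then the left side and $|h|_\alpha^2$ both equal $\sum_{\nu\le K}(1+\mu\gamma_\nu)^{2-\alpha}u_\nu^2$. Letting $K\to\infty$ gives $|u|_{2-\alpha}\le C\delta$. *Q.E.D.*

### 4.2. The Bias

**Theorem 4.2. (Bias)**

*Under Assumptions A and B, for small $\mu$ the functional $l_\mu$ has a unique minimizer $\theta_\mu$, and $\|\theta_\mu\|_\infty\lesssim1$. If Condition S also holds, then $\|\theta_\mu-\theta_0\|_b^2\lesssim\mu^{p-b}$ for $0\le b<\min(p,2)$.*

**Proof:** Let $q=\min(p,1)$, so that $q>d/2m$ and $\|\theta_0\|_q<\infty$. The function $g_\mu$ lies in $\Theta$. By Lemma 3.1, used with exponent $q$ and $\mu=1$,

$$\|g_\mu\|_\infty\lesssim\|g_\mu\|_q\le\|\theta_0\|_q.$$

Comparing coefficients shows that

$$\mu J(g_\mu,h)=(\theta_0-g_\mu,h)\qquad(h\in H^m).\tag{4.2}$$

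By (2.3), $F=l_\mu$ has the form (4.1) with $g=g_\mu$, $\rho=G$ and

$$r(u,h)=\int[\pi_t(g_\mu)-\pi_t(\theta_0)]h\,dG+2(\theta_0-g_\mu,h).$$

Lemma 2.1(b) gives $|r(u,h)|\le C\beta(\mu)|h|_0$, and (2.4) gives $\kappa\beta(\mu)\lesssim\mu^{(q-d/2m)/2}\to0$. So Lemma 4.1 applies with $\alpha=0$. A minimizer $\theta_\mu$ exists, and

$$\|\theta_\mu-g_\mu\|_\infty\le1,\qquad |\theta_\mu-g_\mu|_2\lesssim\beta(\mu).$$

It is unique because $l_\mu$ is strictly convex, by Lemma 2.1(a).

Comparing coefficients again gives $|g_\mu-g_{\mu/2}|_2=\beta(\mu/2)\le\beta(\mu)$. Also $g_\mu\to\theta_0$ in $L_2$ as $\mu\to0$. Telescope along $\mu,\mu/2,\mu/4,\ldots$, and apply (3.1) at each of these values. Under Condition S,

$$\|\theta_\mu-\theta_0\|_b\lesssim\sum_{j\ge0}(2^{-j}\mu)^{-b/2}\beta(2^{-j}\mu)\lesssim\mu^{(p-b)/2}.$$

*Q.E.D.*

### 4.3. The Random Error

The following lemma compares the empirical and expected risk sets over the whole of $U$.

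**Lemma 4.3.** *Let $g\in\Theta$ be nonrandom with $\|g\|_\infty\le R$. There is a predictable process $\varepsilon(t)\ge0$, with $\mathrm E\,\varepsilon(t)\le e^{R+1}\kappa n^{-1/2}$, such that*

$$|(Q_{nt}-Q_t)(e^{g+u}f)|\le\varepsilon(t)\,|f|_a\qquad\text{for all }u\in U,\ f\in H^m.$$

**Proof:** For $k\ge1$ define the predictable process $\varepsilon_k(t)\ge0$ by

$$\varepsilon_k(t)^2=\sum_{\nu_1,\ldots,\nu_k}\big[(Q_{nt}-Q_t)(e^g\psi_{\nu_1}\cdots\psi_{\nu_k})\big]^2.$$

Each bracket is a centered mean of $n$ iid terms. So by (3.2),

$$\mathrm E\,\varepsilon_k(t)^2\le\frac1nQ_t\Big(e^{2g}\Big(\sum_\nu\psi_\nu^2\Big)^k\Big)\le\frac{e^{2R}\kappa^{2k}}n.$$

Expand $u$ and $f$ in the $\psi_\nu$ and apply the Cauchy–Schwarz inequality. For $k\ge0$ this gives

$$|(Q_{nt}-Q_t)(e^gu^kf)|\le\varepsilon_{k+1}(t)\,|u|_a^k\,|f|_a\le\varepsilon_{k+1}(t)\,\kappa^{-k}|f|_a.$$

The series $e^u=\sum_ku^k/k!$ converges uniformly. Hence $\varepsilon(t)=\sum_{k\ge0}\varepsilon_{k+1}(t)\kappa^{-k}/k!$ has the required properties. *Q.E.D.*

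**Theorem 4.4. (Random Error)**

*Under Assumptions A and B and (2.5), $l_{n\mu}$ has a unique minimizer with probability tending to one. For $0\le b<2-d/2m$,*

$$\|\hat\theta_{n\mu}-\theta_\mu\|_b^2=O_p\big(n^{-1}\mu^{-(b+d/2m)}\big).$$

**Proof:** Take $a=\min(1,2-b)$, which exceeds $d/2m$, and take $g=\theta_\mu$. By Theorem 4.2, $\|g\|_\infty$ is bounded. Put

$$Z_i(h)=\int[\pi_t(g)h-h(X_i(t))]\,dN_i(t).$$

For $h\in\Theta$, equations (2.1) and (2.3), together with $l_\mu'(g)=0$, give $\mathrm EZ_i(h)=-2\mu J(g,h)$. So by (2.2), $F=l_{n\mu}$ has the form (4.1) with $\rho=\bar N$ and $r=r_1+r_2$, where

$$r_1(h)=\frac1n\sum_i[Z_i(h)-\mathrm EZ_i(h)],\qquad r_2(u,h)=\int[\pi_{nt}(g+u)-\pi_t(g+u)]h\,d\bar N.$$

For the first term, $|r_1(h)|\le\delta_1|h|_a$ with $\delta_1^2=\sum_\nu r_1(\psi_\nu)^2$. By (3.2) and the triangle inequality in $\ell_2$, the vector $(Z_i(\psi_\nu))_\nu$ has length at most $2\kappa N_i(1)$. Therefore

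$$\mathrm E\,\delta_1^2\le4\kappa^2\,\mathrm EN(1)^2/n.$$

For the second term, let $\theta=g+u$ and $f=h-\pi_t(\theta)h$. Then $Q_t(e^\theta f)=0$. Since $\gamma_0=0$, Lemma 2.1(b) gives $|f|_a\lesssim|h|_a$. Also $\theta-\theta_0$ is uniformly bounded. At the jumps of $\bar N$, Lemma 4.3 therefore yields

$$|[\pi_{nt}(\theta)-\pi_t(\theta)]h|=\frac{|(Q_{nt}-Q_t)(e^\theta f)|}{Q_{nt}(e^\theta)}\le\frac{C\varepsilon(t)}{Q_{nt}(e^{\theta_0})}\,|h|_a.$$

Thus $|r_2(u,h)|\le\delta_2|h|_a$ for all $u\in U$, where

$$\delta_2=C\int\frac{\varepsilon(t)}{Q_{nt}(e^{\theta_0})}\,d\bar N(t)$$

and the integrand is taken as zero when no subject is at risk. The intensity of $\bar N$ is $Q_{nt}(e^{\theta_0})\lambda_0(t)$, so the denominator cancels in (2.1):

$$\mathrm E\,\delta_2\le C\int\mathrm E\,\varepsilon(t)\,\lambda_0(t)\,dt\lesssim\kappa n^{-1/2}.$$

It follows that $\delta=\delta_1+\delta_2=O_p(\kappa n^{-1/2})$, and $\kappa\delta\to0$ in probability by (2.5). The total mass $\bar N(1)$ converges in probability to $G(1)\in(0,\infty)$. So with probability tending to one Lemma 4.1 applies with $\alpha=a$. Since $b\le2-a$, every minimizer then satisfies

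$$\|\hat\theta_{n\mu}-\theta_\mu\|_b\le\mu^{-b/2}|\hat\theta_{n\mu}-\theta_\mu|_{2-a}\le C\mu^{-b/2}\delta.$$

This is the stated rate.

Finally, $\bar N$ has finitely many jumps, so $l_{n\mu}$ is real analytic along every line. If there were two minimizers, it would be constant on the segment joining them, and hence on the whole line. This is impossible, because all minimizers lie in $g+U$. *Q.E.D.*

## 5. Necessity of the Condition on the Bias

The results of this section are not used in proving the rates. They show that Condition S excludes no model in which those rates hold.

**Theorem 5.1. (Converse)**

*Under Assumptions A and B, $\beta(\mu)\lesssim\|\theta_\mu-\theta_0\|_0$ for small $\mu$. Consequently each of the following implies Condition S:*

*(a) $\|\theta_\mu-\theta_0\|_0^2\lesssim\mu^p$ as $\mu\to0$;*

*(b) $\|\hat\theta_{n\mu}-\theta_0\|_0^2=O_p(n^{-2mp/(2mp+d)})$ for some $\mu_n\approx n^{-2m/(2mp+d)}$.*

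**Proof:** By (2.3) and Lemma 2.1(b),

$$\mu|J(\theta_\mu,h)|\lesssim\|\theta_\mu-\theta_0\|_0\|h\|_0\qquad(h\in\Theta).$$

Hence $\sum_\nu(\mu\gamma_\nu\theta_{\mu\nu})^2\lesssim\|\theta_\mu-\theta_0\|_0^2$. The first assertion now follows from

$$\frac{\mu\gamma_\nu}{1+\mu\gamma_\nu}|\theta_{0\nu}|\le|\theta_{0\nu}-\theta_{\mu\nu}|+\mu\gamma_\nu|\theta_{\mu\nu}|.$$

Case (a) is immediate. In case (b), Theorem 4.4 and the triangle inequality give $\beta(\mu_n)^2\lesssim\mu_n^p$. The function $\beta$ is nondecreasing, and for each small $\mu$ there is an $n$ with $\mu\le\mu_n\lesssim\mu$. Condition S follows. *Q.E.D.*

As $\mu\downarrow0$, the ratio $\beta(\mu)^2/\mu^2$ increases to $\sum_\nu\gamma_\nu^2\theta_{0\nu}^2$. So for $p>2$, Condition S holds exactly when $J(\theta_0)=0$. It can also fail for $p<2$, through a boundary effect of the kind studied in [14].

**Example 5.2.** Take $\mathcal X=(0,1)$, $m=2$ and $J(\theta)=\int(\theta'')^2$. Let $X$ be uniformly distributed and constant in time, let $Y\equiv1$ and $\lambda_0\equiv1$, and let $\theta_0(x)=x^2-1/3$. With $s=3$, so that $p=3/2$, and with $\mu_n=n^{-4/7}$, all the hypotheses of Theorem 2.3 of [12] are satisfied.

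Choose a smooth $\chi$ on $[0,\infty)$ with $\chi(x)=x$ near $0$ and $\chi=0$ on $[1/2,\infty)$. Put $h(x)=\mu^{1/4}\chi(\mu^{-1/4}x)$. Then $J(\theta_0,h)=-2$. Since $h''$ vanishes near both endpoints, $J(f,h)=(f,h'''')$ for every $f\in H^2$. By (4.2),

$$2\mu=|\mu J(\theta_0,h)|=|(\theta_0-g_\mu,\;h+\mu h'''')|\le\beta(\mu)\,\|h+\mu h''''\|_0\lesssim\beta(\mu)\,\mu^{3/8}.$$

Thus $\beta(\mu)^2\ge c\mu^{5/4}$, and Condition S fails. By Theorem 5.1, neither the squared bias rate $\mu^{3/2}$ nor the rate $n^{-6/7}$, which [12] would give at $b=0$, holds in this model.
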